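# Universal Interactive Encoding and Decoding by Belief Propagation, and the Asymptotic Price of Source Memory for Uncoupled LDPC Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng and Yang showed that LDPC codes with syndrome accumulation give universal interactive encoding and decoding (IED) under exhaustive-search decoding. We prove a counterpart for belief propagation (BP). The source is binary, the side information alphabet is finite, and the terminals share randomness. Fix $h_0>0$. For every large $l$ we construct one uncoupled LDPC ensemble, with column weights at most $l$, and one accumulation schedule with the following property. For every fixed $k$, every $h\in[h_0,1]$, and every individual pair $(x^n,y^n)$ whose empirical $k$-block conditional entropy is at most $h$, the decoder recovers $x^n$ at total rate at most $h+(\Lambda(h)+o(1))/\ln l$. Here $n\to\infty$ first and $l\to\infty$ afterwards. The decoder knows no statistics. It uses BP followed by a low-rate clean-up step, runs in time linear in $n$, and fails with probability exponentially small in $n$. The function $\Lambda$ has a single-letter formula and does not depend on $k$. For $0<h<1$ it is optimal among standard ensembles, with columns ordered by degree, on which BP decodes all blockwise memoryless sources of entropy at most $h$. At $h=1/2$ it is more than 17 times the optimal constant for memoryless sources.

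## Index Terms

Belief propagation, individual sequences, interactive encoding and decoding, low-density parity-check code, rateless Slepian-Wolf coding, sources with memory, syndrome accumulation.

# I. Introduction

In interactive encoding and decoding [2], an encoder holding $x^n$ exchanges bits with a decoder holding $y^n$ until the decoder has learned $x^n$. Bits in both directions are counted. Interaction allows the rate to adapt to an unknown source, so universal schemes exist [2], [4], [5]. The difficulty is to decode them.

Meng and Yang [1] built such a scheme from a single LDPC matrix, using syndrome accumulation [3] to vary the rate. They proved it universal for individual sequences and for stationary ergodic sources, with redundancy $O(\ln^2 l/l)$ at column weight of order $l$. Their proof is for a decoder that searches a coset for the sequence of shortest description. BP, which was the reason for choosing LDPC codes, was tested by simulation on memoryless sources. This leaves two questions. Can such a scheme remain universal, for sources with memory, when it is decoded by BP? If so, how much redundancy does BP cost?

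For memoryless channels and one fixed rate, much is now known. Spatially coupled ensembles are universal under BP [6]. Mergen recently proved the same for ordinary uncoupled ensembles; we cite this work through [7]. Kudekar and Urbanke [7] then showed that the smallest gap to capacity of a universal uncoupled ensemble of mean degree $l$ is $(\mathsf L(h)+o(1))/\ln l$, where $1-h$ is the capacity and $0.02724<\mathsf L(1/2)<0.02772$. They also showed that check degrees of bounded spread, as used in [1], leave a gap on every channel other than the erasure channel. These results transfer to memoryless Slepian-Wolf coding by [15].

With memory, density evolution was developed in [8], and capacity-achieving ensembles were designed for particular channels with erasure noise in [9]. BP-based universal compression was studied experimentally in [10]. We know of no earlier proof that one uncoupled ensemble is universal under BP in the presence of memory.

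This paper answers both questions for binary sources with finite side information, in the following form.

- **Achievability.** One ensemble and one accumulation schedule serve all entropies $h\in[h_0,1]$ and all fixed block lengths $k$. With shared randomness, every individual pair of empirical $k$-block conditional entropy at most $h$ is decoded in linear time, at total rate at most $h+(\Lambda(h)+o(1))/\ln l$ (Theorem 1). As $k\to\infty$, the same bound holds for every stationary ergodic pair with $h=\max\{h_0,\mathrm H(X|Y)\}$ (Theorem 2).
- **Converse.** For $0<h<1$, no standard ensemble with columns ordered by degree attains a smaller constant for all blockwise memoryless sources of entropy at most $h$. This holds even at a single rate and with known statistics (Theorem 3). Success here means that the bit error probability of BP tends to zero.

Thus rate adaptivity and ignorance of the statistics are free to leading order. Memory is not free, since $\Lambda(1/2)>0.48$, but its price stays bounded however long the memory is.

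Our analysis builds on [7] and on Mergen's work. From them we take degree profiles that are flat on a logarithmic scale and tapered at the ends, the observation that a minimizer of the potential of [11] is a fixed point, and the use of Poisson test channels in the converse. The new problem is to control density evolution uniformly over all $k$. We attach one number, its offset, to any fixed point at which decoding might stall. Mrs. Gerber's Lemma [13] shows that no source has a larger offset than the binary symmetric source. A localized potential argument shows that none has a smaller offset than a source uniformly distributed on a random linear code. The distance between these two extremes determines $\Lambda$.

The results are asymptotic. The degrees are exponential in the inverse redundancy, as Theorem 3 shows they must be, and the constant in the running time depends on $l$, $k$ and the side information alphabet. Linear time alone can also be obtained by concatenating short codes; our subject is what BP achieves on one standard ensemble. Unlike [1], we compete with classical codes of fixed block length $k$, not with arbitrary codes of length $n$.

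Section II sets out notation and density evolution, and Section III describes the scheme. Section IV states its performance and Section V the converse. Section VI concludes. Proofs are in the appendices.

## II. Preliminaries and Convention

Entropies are in bits, and $\gamma_E$ is Euler's constant. The source alphabet is $\{0,1\}$ and the side information alphabet $\mathcal Y$ is finite.

### A. Ensembles

An *ensemble* consists of two finitely supported nonnegative sequences $(L_d)_{d\ge2}$ and $(w_r)_{r\ge1}$ with
$$\sum_dL_d=1,\qquad \sum_rw_r=\bar l\triangleq\sum_d dL_d .$$
At length $n$ there are $nL_d+O(1)$ variables of degree $d$ and $nw_r/r+O(1)$ checks of degree $r$. Their edge sockets are joined by a uniformly random matching. The Slepian-Wolf rate is $R=\sum_r w_r/r$. We write $\rho(\xi)=\bar l^{-1}\sum_rw_r\xi^{r-1}$.

As in [1], columns are ordered by degree. Hence, for fixed $k$, the bits of a $k$-block have a common degree, except in $O(1)$ blocks.

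In the analysis we also allow $\sum_rw_r<\bar l$. The remaining edges are then *idle* and carry no information.

### B. Message Laws

The *reliability* of a bit $X$ given an observation $O$ is $U=|\mathbb E[(-1)^X|O]|$. A *message law* $b$ is a distribution of $U$ on $[0,1]$. We identify it with the channel that draws $U$ from $b$, reveals it, and flips its input with probability $(1-U)/2$. The law is *useless* if $U=0$ and *perfect* if $U=1$.

Put $m_j(b)=\mathbb E_b[U^{2j}]$ and $\gamma_j=1/(2j(2j-1)\ln2)$ for $j\ge1$. Then $\sum_j\gamma_j=1$ and $\sum_{j>J}\gamma_j=O(1/J)$. A bit with reliability law $b$ has conditional entropy $1-\sum_j\gamma_jm_j(b)$. Reliabilities multiply when independent bits are added modulo 2. So if $(X,O)$ has reliability law $a$ and $Z$ is an output of $b$ with input $X$, then
$$I(X;Z|O)=\sum_j\gamma_j\,m_j(b)\,[1-m_j(a)].\tag{2.1}$$

We write $a\preceq b$ if the channel $a$ is a degraded version of $b$. Equivalently, $\mathbb E_af\le\mathbb E_bf$ for every continuous increasing convex $f$ [12, Ch. 4]. Further observations move a reliability law upward in this order.

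### C. Block Sources and Density Evolution

A *block source* is a distribution $P$ of $(X^k,Y^k)$ on $\{0,1\}^k\times\mathcal Y^k$, for some $k$, from which successive blocks are drawn independently. Its entropy is $h(P)=\mathrm H(X^k|Y^k)/k$.

*BP with model $P$* treats each block as one node. On each edge, this node sends the posterior of the corresponding bit, given its side information and the messages on all its other edges. Checks use the usual rule.

Suppose that each bit of a block is observed through $d$ independent copies of $b$. Define:

- $u_d(b)$, the conditional entropy of $X^k$ given $Y^k$ and these $kd$ outputs, divided by $k$;
- $a_d(b)$, the reliability law of $X_i$ given $Y^k$ and all these outputs except one output for $X_i$, averaged over $i$.

In particular $u_0(b)=h(P)$. Density evolution is the map $\mathcal T$ that sends $b$ first to
$$a(b)=\bar l^{-1}\sum_d dL_d\,a_d(b),$$
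and then to the law of the product of $r-1$ independent samples of $a(b)$, where $r$ has probability $w_r/\bar l$. Idle edges give $U=0$. Thus $m_j(\mathcal Tb)=\rho(m_j(a(b)))$.

The map $\mathcal T$ is monotone for $\preceq$ and weakly continuous. Its iterates from the useless law therefore increase to its least fixed point $b^*$. We say that the ensemble *decodes* $P$ if $b^*$ is perfect. BP with the true model is optimal on the computation tree. So for $h(P)>0$, decoding $P$ is equivalent to the bit error probability of BP tending to zero as first $n$ and then the number of iterations grow.

Finally, let $g_{h,\nu}(\tau)$ be the conditional entropy of a uniform bit given one output of the binary symmetric channel (BSC) of entropy $h$ and a $\mathrm{Poisson}(\tau)$ number of outputs of $\nu$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For every block source $P$, message laws $b,b'$, and $d\ge1$:*

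(a) $h(P)-u_d(b)\le\min\{d\,m_1(b),\,1-b(\{0\})^d\}$.

(b) $u_d(b)\le(1-m_1(b))^{d/2}$ *and* $1-m_1(a_d(b))\le(1-m_1(b))^{(d-1)/2}$.

(c) $\sum_j\gamma_jm_j(b)[1-m_j(a_d(b))]\le u_{d-1}(b)-u_d(b)$.

(d) *The derivative of $u_d((1-t)b+tb')$ at $t=0$ is*
$$-d\sum_j\gamma_j[m_j(b')-m_j(b)][1-m_j(a_d(b))].$$

(e) *If $h(P)\le h$, then $u_d(b)\le g_{h,b}(d)$.*

Averaging (a) and (b) over a Poisson number of outputs gives
$$h-m_1(\nu)\tau\le g_{h,\nu}(\tau)\le\min\{h,e^{-m_1(\nu)\tau/2}\}.\tag{2.2}$$

Suppose that $\rho$ is not constant. Let $G(m)=1-\rho^{-1}(m)$ on $[\rho(0),\rho(1)]$, with $G=1$ to the left of this interval and $G=0$ to the right. Put
$$D(m)=\bar l\int_0^mG,\qquad V(b)=\sum_j\gamma_j\,[R-D(m_j(b))]-\sum_dL_du_d(b).$$
Note that $D(1)=\bar l\int_0^1\rho=R$.

**Lemma 2.** *$V(b)\ge V(b^*)$ for every $b\preceq b^*$. In particular, if the ensemble decodes $P$, then $V(b)\ge0$ for every $b$.*

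## III. Interactive Encoding and Decoding Based on Belief Propagation

### A. Syndrome Accumulation

Given a partition of the rows of a parity-check matrix, the *accumulated syndrome* of a cell is the modulo-2 sum of the syndromes of its rows. If the decoder knows it, then one more bit determines the accumulated syndromes of both halves of the cell. Along a chain of refinements, the number of bits sent therefore equals the current number of cells [1].

Every row of our mother matrix has a *level* in $\{0,1,\dots,q,\infty\}$. Rows of equal level and degree are grouped into cells of $N$ rows, where $N$ is a power of two. In the partition $\mathcal P_i$, the cells of level at most $i$ have been split into single rows and all other cells are intact. Thus the cells are split one after another, whereas [1] splits them breadth first.

A cell is a check that owns all the sockets of its rows. Hence $\mathcal P_i$ again gives an ensemble in the sense of Section II, which we call $\mathcal E_i$.

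### B. The Scheme

The clean-up step uses the following result of Sipser and Spielman [14]. For every $\epsilon_1>0$ there is $\epsilon_2>0$ such that, for all large $n$, there is a matrix $\mathbf H'$ with $n$ columns, at most $\epsilon_1n$ rows, and bounded row and column weights, for which a linear-time algorithm recovers every vector of weight at most $\epsilon_2n$ from its syndrome.

Let $k$ divide $n$. The terminals share three independent random objects: a uniform permutation of the $n/k$ blocks, the matching that defines the mother matrix, and $\lceil\epsilon_1n\rceil$ independent uniform sample positions. For each stage $i$, the decoder has a finite list $\mathcal Q_i$ of pairs $(Q,t)$, where $Q$ is a $k$-block model and $t$ is a number of iterations. The lists are chosen in Appendix C and depend neither on $n$ nor on the data.

---

**Algorithm 1** The scheme $\mathcal I_n$

1. Both terminals permute their blocks.
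2. The encoder sends $\mathbf H'x^n$ and the bits of $x^n$ at the sample positions.
3. For $i=0,1,\dots,q$:
   - The encoder sends the bits still needed to determine the accumulated syndromes of $\mathcal P_i$.
   - For each $(Q,t)\in\mathcal Q_i$, the decoder runs $t$ iterations of BP with model $Q$ on $\mathcal E_i$ and obtains hard decisions $z^n$. It decodes $\mathbf H'x^n+\mathbf H'z^n$ and adds the result to $z^n$, which gives a candidate.
   - If some candidate agrees with everything sent in step 2, the decoder sends 1, undoes the permutation, outputs this candidate, and the scheme stops. Otherwise the decoder sends 0.
4. The decoder declares failure.

---

We write $r_f$ and $r_b$ for the numbers of forward and backward bits divided by $n$.

## IV. Performance of the Scheme

### A. Specification of the Function Λ and of the Ensemble

Let $0<h\le1$. For a function $g$ that decreases from $h$ to $0$ on $[0,\infty)$, put
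$$\langle g\rangle=\int_0^\infty\Big(\frac{g(\tau)}h-\mathbf 1\{\tau<1\}\Big)\frac{d\tau}\tau .$$
This is $\mathbb E\ln\zeta$ for a random variable with $\Pr\{\zeta>\tau\}=g(\tau)/h$. With $\varphi_h(\tau)=(h-1+e^{-\tau})_+$, define
$$\sigma_-(h)=\langle\varphi_h\rangle,\qquad \sigma(h,\nu)=\langle g_{h,\nu}\rangle+\sum_j\gamma_j\ln m_j(\nu),\qquad \sigma_+(h)=\sup_\nu\sigma(h,\nu).$$
The supremum is over message laws that are not useless. The redundancy constant is
$$\Lambda(h)=h\,[\sigma_+(h)-\sigma_-(h)].\tag{4.1}$$

**Proposition 1.** *The functions $\sigma_\pm$ are finite and continuous on $(0,1]$. With*
$$\Phi(h)=\int_0^\infty\min\{(1-h)(1-e^{-\tau}),\,he^{-\tau}\}\frac{d\tau}\tau,$$
*we have*
$$\Phi(h)\le\Lambda(h)\le\Phi(h)+h\,[\gamma_E+\ln(2\ln(e/h))].$$
*In particular, $\Lambda(1/2)\ge\Phi(1/2)=0.484\ldots$, and $\Lambda(h)\sim h\ln(1/h)$ as $h\to0$.*

The proof is in Appendix A.

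We now specify the ensemble. Fix $h_0\in(0,1)$ and $\theta>0$. Choose Lipschitz functions $\underline\sigma,\overline\sigma$ on $[h_0,1]$ with
$$\sigma_--2\theta\le\underline\sigma\le\sigma_--\theta,\qquad \sigma_++\theta\le\overline\sigma\le\sigma_++2\theta .$$
Given a large $l$, define $S,\eta,M,K$ by
$$\eta=S^{-1/2},\qquad M=\frac{4\ln S}{\eta},\qquad K=10\ln S,\qquad S+3M=\ln l .$$

*Variables.* Let $s_0=2M$, $s_1=2M+S$, and $A(s)=\exp(-\eta\,\mathrm{dist}(s,[s_0,s_1]))$. Set
$$L_d=\kappa A(\ln d)/d\qquad\text{for }e^M\le d\le l,$$
and $L_d=0$ otherwise, where $\kappa$ normalizes the sum to one.

*Checks.* Let $\omega=\ln(\bar l/\kappa)$ and $\omega_h=\omega-\ln h-\gamma_E$. Put
$$t_0=\omega_h+\underline\sigma(h)-s_1,\qquad t_1=\omega_h+\overline\sigma(h)-s_0,$$
$$B_h^0(t)=\min\Big\{1,\ e^{-\frac{\eta}{1-\eta}(t_0-t)},\ e^{-\frac{\eta}{1+\eta}(t-t_1)}\Big\}.$$
Let $I=[\omega-s_1-5K,\ \omega-s_0+5K]$. Define $B_h=S^{-2}+1$ on $I$ and $B_h=S^{-2}+B_h^0$ outside $I$. Set
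$$w_r(h)=\kappa hB_h(\ln r)\qquad\text{for }1\le r\le r_{\max}\triangleq\lfloor S^2e^\omega/2\rfloor .$$

*Levels.* Let $q=\lceil S^2\rceil$ and $h_i=h_0+i(1-h_0)/q$. The rows of degree $r$ and level at most $i$ carry $w_r(h_i)$ edges per variable. All remaining edges go to rows of degree $r_{\max}$ and level $\infty$. Finally, take $N\in[S^2,2S^2)$ and $\epsilon_1=S^{-2}$.

The following is the main technical result. It is proved in Appendix B.

**Proposition 2.** *For all sufficiently large $l$, depending only on $h_0$ and $\theta$, the construction is well defined. For every $0\le i\le q$, the ensemble $\mathcal E_i$ has rate at most*
$$h_i+\frac{\Lambda(h_i)+5\theta}{\ln l},$$
*and it decodes every block source with $h(P)\le h_i$, whatever $k$ and $\mathcal Y$ are.*

### B. Performance for Individual Sequences

Let $\hat P$ be the empirical distribution of the $n/k$ nonoverlapping block pairs of $(x^n,y^n)$, and put $\hat{\mathrm H}_k(x^n|y^n)=h(\hat P)$. By Kraft's inequality, this is at most the rate of any classical prefix code of block length $k$ with side information at both terminals, even one chosen after seeing the data.

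**Theorem 1.** *Fix $h_0\in(0,1)$ and $\epsilon>0$, and take $\theta=\epsilon/10$. For every $l\ge l_0(h_0,\epsilon)$, every $k$, and every finite $\mathcal Y$, there is $c>0$ such that the following holds for all sufficiently large multiples $n$ of $k$. For every $(x^n,y^n)$ and every $h\in[h_0,1]$ with $\hat{\mathrm H}_k(x^n|y^n)\le h$, with probability at least $1-2^{-cn}$ over the shared randomness, $\mathcal I_n$ outputs $x^n$ and*
$$r_f+r_b\le h+\frac{\Lambda(h)+\epsilon}{\ln l}.\tag{4.2}$$
*Both terminals use $O(n)$ word operations, with a constant depending on the fixed parameters, and at most $q+1$ bits are fed back.*

The degree distributions and the accumulation schedule do not depend on $k$. Only the block permutation and the decoder's lists do.

### C. Performance for Stationary, Ergodic Sources

**Theorem 2.** *Take $h_0,\epsilon,l$ as in Theorem 1. Let $(X,Y)$ be stationary and ergodic, with $X$ binary and $\mathcal Y$ finite, and let $h=\max\{h_0,\mathrm H(X|Y)\}$. With probability one, for every $k$ the scheme decodes correctly for all large multiples $n$ of $k$, and*
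$$\limsup_{k\to\infty}\,\limsup_{n\to\infty}\,(r_f+r_b)\le h+\frac{\Lambda(h)+\epsilon}{\ln l}.$$

Both theorems are proved in Appendix C. Letting $l\to\infty$ and then $h_0\to0$ brings the bound down to $\mathrm H(X|Y)$.

## V. Optimality of the Redundancy

Let $\Delta(h,l)$ be the infimum of $R-h$ over all ensembles of Section II-A that have mean variable degree $\bar l\le l$ and decode every block source of entropy at most $h$.

**Theorem 3.** *For every $h\in(0,1)$,*
$$\lim_{l\to\infty}\Delta(h,l)\ln l=\Lambda(h).$$
*The lower bound already holds for block sources with binary side information.*

The proof is in Appendix D. Equivalently, the smallest mean degree that permits redundancy $\Delta$ is $\exp((\Lambda(h)+o(1))/\Delta)$.

**Remark 1.** Splitting a check removes factors from the products in the check update, so it can only improve density evolution. The lower bound therefore applies to every fixed accumulation schedule in which feedback decides only when to stop. It does not cover spatially coupled codes, or schemes that use feedback to select a different code.

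## VI. Conclusion

With suitable degree distributions, one uncoupled LDPC ensemble with syndrome accumulation is universal under BP for binary sources with finite side information. This holds for individual sequences relative to any fixed block length, and for stationary ergodic sources in the limit of long blocks. Within the class of Section V, the optimal redundancy at entropy $h\in(0,1)$ is $(\Lambda(h)+o(1))/\ln l$, compared with the $O(\ln^2l/l)$ that [1] obtains by exhaustive search. The constant is set by two extreme sources, a random linear code and the binary symmetric source. The optimal constant for a given finite $k\ge2$ is not determined here.

## Appendix A

### Proofs of Lemmas 1 and 2 and Proposition 1

*Proof of Lemma 1.* (a) The quantity $h(P)-u_d(b)$ is a mutual information per bit, so it is at most the capacity of $d$ parallel copies of $b$. This capacity is at most $d\sum_j\gamma_jm_j(b)\le d\,m_1(b)$. It is also at most the probability that some copy has $U>0$.

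(b) Both the conditional entropy of a bit and $\mathbb E[1-U^2]$ are at most the Bhattacharyya parameter $\mathbb E\sqrt{1-U^2}$. Each output of $b$ for that bit multiplies this parameter by $\mathbb E_b\sqrt{1-U^2}\le\sqrt{1-m_1(b)}$.

(c) Let $O$ consist of $Y^k$ and the first $d-1$ outputs for each bit. Let $Z_i$ be the last output for $X_i$. By the chain rule and (2.1),
$$k(u_{d-1}-u_d)=\sum_iI(X_i;Z_i|O,Z^{i-1})\ge\sum_iI(X_i;Z_i|O,(Z_{i'})_{i'\ne i}).$$
Now apply (2.1) to each term on the right.

(d) The quantity $ku_d$ is multilinear in the laws of the $kd$ channels. As a function of one of them, it is a constant minus an expression of the form (2.1). Add the $kd$ partial derivatives.

(e) Let $W_i$ collect the $d$ outputs for $X_i$. Then
$$ku_d(b)\le\sum_i\mathrm H(X_i|X^{i-1},Y^k,W_i).$$
Let $f_d(e)$ be the entropy that remains in a bit of entropy $e$ after $d$ outputs of $b$. This function is nondecreasing. Mrs. Gerber's Lemma [13] says that the output entropy of a BSC is convex in its input entropy. Since $d$ copies of $b$ are equivalent to a revealed mixture of BSCs, $f_d$ is concave. Jensen's inequality and the chain rule now give $u_d(b)\le f_d(h(P))\le f_d(h)$.

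By (2.1), $f_d(h)$ is convex in $d$. It is therefore at most its average over a $\mathrm{Poisson}(d)$ number of outputs, which is $g_{h,b}(d)$. ∎

*Proof of Lemma 2.* We localize the argument of [7, Lemma 1]. For $\epsilon>0$, replace $G$ by $G_\epsilon(m)=G(m)+\epsilon(\rho(0)-m)_+$ in the definition of $D$, and call the resulting potential $V_\epsilon$. The function $G_\epsilon$ is continuous and strictly decreasing on $[0,\rho(1)]$, and $G_\epsilon(\rho(\xi))=1-\xi$.

The set $\{b:b\preceq b^*\}$ is compact, convex, and invariant under $\mathcal T$. All its moments are at most $\rho(1)$. Let $b$ minimize $V_\epsilon$ on this set, and put $b'=\mathcal Tb$. By Lemma 1(d), the derivative of $V_\epsilon$ at $b$ toward $b'$ is
$$\bar l\sum_j\gamma_j\,[G_\epsilon(m_j(b'))-G_\epsilon(m_j(b))]\,[m_j(b')-m_j(b)].$$
This is negative unless all the moments agree. So $b=\mathcal Tb$, and $b=b^*$ because $b^*$ is the least fixed point. Now let $\epsilon\to0$. For the last assertion, $V$ vanishes at the perfect law. ∎

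*Proof of Proposition 1.* A perfect $\nu$ gives $g_{h,\nu}(\tau)=he^{-\tau}$ and $\sigma(h,\nu)=-\gamma_E$. For any $\nu$, the inequality $m_j\le m_1$, Jensen's inequality, and (2.2) give
$$\sigma(h,\nu)\le\ln\int_0^\infty\min\{1,e^{-\tau/2}/h\}\,d\tau=\ln(2\ln(e/h)).$$
Moreover,
$$h(-\gamma_E-\sigma_-(h))=\int_0^\infty(he^{-\tau}-\varphi_h(\tau))\frac{d\tau}{\tau}=\Phi(h).$$
This proves the bounds. Splitting the integral for $\Phi$ at $\tau=-\ln(1-h)$ gives $\Phi(h)=h\ln(1/h)+O(h)$ as $h\to0$.

Both $g_{h,\nu}(\tau)$ and $h-g_{h,\nu}(\tau)$ are nondecreasing in $h$, the latter by (2.1). So $g_{h,\nu}(\tau)$ is 1-Lipschitz in $h$. In the variable $m_1(\nu)\tau$, (2.2) bounds both tails of the defining integral uniformly in $\nu$. Hence the functions $h\mapsto\langle g_{h,\nu}\rangle$ are equicontinuous on compact subsets of $(0,1]$, and $\sigma_+$ is continuous. Dominated convergence gives the continuity of $\sigma_-$. ∎

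## Appendix B

### Proof of Proposition 2

Asymptotic notation refers to $S\to\infty$. It is uniform in $h\in[h_0,1]$ and in the source, including $k$ and $\mathcal Y$. We repeatedly use
$$e^{-K}=S^{-10},\qquad \eta K^2\to0,\qquad K=o(M),\qquad M=o(S).$$

### A. Nesting and Rates

Comparing sums with integrals gives
$$1/\kappa=S+2/\eta+o(1),\qquad \omega=S+3M-4\ln S+o(1).$$
Consequently $t_0=\omega-s_1+O(1)=M-O(\ln S)$ and $t_1=\omega-2M+O(1)$.

For $t\ge\omega-M$ we have $B_h(t)\le S^{-2}+S^{-3}$. Therefore
$$\sum_rw_r(h)=\kappa h\,[S^{-2}r_{\max}+O(S^{-3}r_{\max}+e^{\omega-M})]=(\tfrac12+o(1))\,h\bar l<\bar l.\tag{B.1}$$
The interval $I$ does not depend on $h$, and $t_0,t_1$ are Lipschitz in $h$. Hence $\ln B_h(t)$ is $O(\eta)$-Lipschitz in $h$, while $\ln h$ has derivative at least 1. So $w_r(h)$ increases with $h$, and the construction is well defined.

The function $B_h^0(\ln r)/r$ decreases in $r$, and $B_h^0(0)=o(1)$. Its sum over $r$ is therefore at most
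$$\int_{\mathbb R}B_h^0+o(1)=S+\overline\sigma-\underline\sigma+2/\eta+o(1).$$
Raising the profile to 1 on $I$ adds $O(\eta K^2)$, and the term $S^{-2}$ adds $O(1/S)$. Thus
$$\sum_r\frac{w_r(h)}r\le h+\frac{\Lambda(h)+4\theta+o(1)}S .$$
The intact cells add $O(1/N)=O(S^{-2})$. Since $S\sim\ln l$, the rate bound follows.

### B. Decoding Does Not Stall

Fix $h$ and a source with $h(P)\le h$. Keep only the checks described by $w_r(h)$, and make all other edges idle. Write
$$B=B_h,\quad m_j=m_j(b^*),\quad u_d=u_d(b^*),\quad \delta_j=1-m_j(a(b^*)),\quad \delta=\delta_1 .$$
Then $\delta\le\delta_j\le j\delta$ and $m_j\ge\rho(0)=e^{-O(S)}$. We claim that
$$\delta\le1/r_{\max}.\tag{B.2}$$
Suppose that this fails.

*Step 1: Locating the fixed point.* Let $\mathbf r_\xi$ be geometric on $\{1,2,\dots\}$ with mean $1/\xi$, and put
$$\Gamma(\xi)=\mathbb E[B(\ln\mathbf r_\xi);\ \mathbf r_\xi\le r_{\max}].$$
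For $\xi\ge\delta$ we have $S^{-2}/2\le\Gamma(\xi)\le2$. The fixed-point equation $m_j=\rho(1-\delta_j)$ reads
$$\bar l\,m_j\delta_j=\kappa h\,\Gamma(\delta_j).\tag{B.3}$$
Multiply Lemma 1(c) by $dL_d$ and sum over $d$. This gives
$$F\triangleq\sum_j\gamma_j\Gamma(\delta_j)\le\frac1h\sum_{d\ge1}A(\ln d)(u_{d-1}-u_d)\le1.\tag{B.4}$$

Put $s=-\ln m_1$ and $t=-\ln\delta$. By Lemma 1(a) and (b), the terms with $|\ln d-s|>K$ contribute $O(S^{-10})$ to (B.4). Hence
$$S^{-2}/2\le F\le\frac{h(P)}h\,A(s)e^{\eta K}+O(S^{-10}).\tag{B.5}$$
It follows that $s\in[1.4M,\,2.6M+S]$. By (B.3), $t=\omega-s+O(\ln S)$, so $t\in[M/3,\,\ln r_{\max}-M]$. Thus windows of width $O(K)$ around $s$ and $t$ lie inside the ranges of logarithmic variable and check degrees, and all degrees in these windows are at least $e^{M/4}$.

*Step 2: The check side.* Let $\mathbf r$ equal $\mathbf r_{\delta_j}$ with probability $\gamma_j$, and put $\bar t=\mathbb E\ln\mathbf r$. For $z\ge0$,
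$$\Pr\{\ln\mathbf r>t+z\}\le e^{-z},\qquad \Pr\{\ln\mathbf r<t-z\}\le\sum_j\gamma_j\min\{1,je^{-z}\}=O(e^{-z/2}).$$
So $\bar t=t+O(1)$. Clipping $\ln\mathbf r$ to the window $J=[t-2K,t+K]$ changes it with probability $O(S^{-10})$ and changes its mean by $o(1)$. For each $j\le e^K$, the variable $\ln\mathbf r_{\delta_j}$ also leaves $J$ with probability $O(S^{-10})$.

On $J$, the function $\ln B$ varies by $O(\eta K)$. Hence $F$, and each $\Gamma(\delta_j)$ with $j\le e^K$, equal $B(t)(1+O(\eta K))$. For the other $j$ we have $|\ln\Gamma(\delta_j)|=O(\ln S)$.

The quantity $\mathbb E\ln\mathbf r_\xi+\ln\xi+\gamma_E$ is bounded on $(0,1]$ and tends to zero with $\xi$. Taking logarithms in (B.3) and averaging with the weights $\gamma_j$ therefore gives
$$\sum_j\gamma_j\ln m_j=\bar t+\ln F-\omega_h+o(1).\tag{B.6}$$

If $J\subseteq I$, then $F\ge(1+S^{-2})(1-O(S^{-10}))>1$, contradicting (B.4). Otherwise $J$ lies entirely to the left of $t_0$ (the *early* case) or entirely to the right of $t_1$ (the *late* case). Apply $B\ge B_h^0$ and Jensen's inequality to the clipped variable. Since $F\ge S^{-2}/2$, we get
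$$\begin{aligned}(1-\eta)\ln F&\ge-\eta(t_0-\bar t)-o(\eta)&&\text{(early)},\\ (1+\eta)\ln F&\ge-\eta(\bar t-t_1)-o(\eta)&&\text{(late)}.\end{aligned}\tag{B.7}$$

*Step 3: The variable side.* Put $d_-=\lceil e^{s-K}\rceil$ and $d_+=\lceil e^{s+3K}\rceil$. Let $\sum'$ denote summation over $d_-\le d<d_+$. Define a random integer $\mathbf d\in[d_-,d_+]$ by $\Pr\{\mathbf d>d\}=u_d/h$ for $d$ in this range. Then
$$\bar s\triangleq\mathbb E\ln\mathbf d=\ln d_-+\frac1h{\sum}'\frac{u_d}d+o(1).\tag{B.8}$$
By (B.4) and the tail estimate of Step 1, $F\le\mathbb EA(\ln\mathbf d)+O(S^{-10})$.

For all $s'$, the value $A(s')$ is at most both $e^{-\eta(s'-s_1)}$ and $e^{-\eta(s_0-s')}$. The variable $\ln\mathbf d$ ranges over an interval of length $O(K)$, and $\eta^2K^2=o(\eta)$. Hoeffding's lemma therefore gives
$$\ln F\le-\eta\max\{\bar s-s_1,\ s_0-\bar s\}+o(\eta).\tag{B.9}$$

Define the *offset* of the fixed point by
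$$\sigma^*=\bar s+\sum_j\gamma_j\ln m_j .$$
By (B.6), $\bar s=\sigma^*+\omega_h-\bar t-\ln F+o(1)$. Substituting this into (B.9) gives both
$$(1-\eta)\ln F\le-\eta(t_0-\bar t)-\eta(\sigma^*-\underline\sigma)+o(\eta)$$
and
$$(1+\eta)\ln F\le-\eta(\bar t-t_1)-\eta(\overline\sigma-\sigma^*)+o(\eta).$$
Comparison with (B.7) yields
$$\sigma^*\le\sigma_-(h)-\theta+o(1)\ \ \text{(early)},\qquad \sigma^*\ge\sigma_+(h)+\theta-o(1)\ \ \text{(late)}.\tag{B.10}$$

We now exclude both cases. We use the following consequence of the definition of $\langle g\rangle$: if $h-\mu\tau\le g(\tau)\le h$, then for every $\tau_0>0$,
$$\langle g\rangle=\ln\tau_0+\frac1h\int_{\tau_0}^\infty g(\tau)\frac{d\tau}\tau+O(\mu\tau_0).\tag{B.11}$$

*Step 4: The late case.* By Lemma 1(e),
$$\frac{u_d}d\le\int_{d-1}^dg_{h,b^*}(\tau)\frac{d\tau}\tau .$$
Since $m_1d_-=o(1)$, relations (B.8), (2.2) and (B.11) give $\bar s\le\langle g_{h,b^*}\rangle+o(1)$. Thus
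$$\sigma^*\le\sigma(h,b^*)+o(1)\le\sigma_+(h)+o(1),$$
contradicting (B.10).

*Step 5: The early case.* By (B.3), $s=\omega-t-\ln F+O(1)$. So (B.7) gives
$$\ln F\ge-\eta(s-s_1)-O(\eta)\ge\ln A(s)-O(\eta).$$
Together with (B.5), this implies
$$F=A(s)(1+O(\eta K)),\qquad h(P)=h-O(\eta K).\tag{B.12}$$

We next find, below $b^*$, a channel that is close to an erasure channel. A message from a check of degree $r\le e^{t-K}$ has $\mathbb E[1-U^2]\le r\delta\le e^{-K}$. It therefore has $U^2\ge1-2e^{-K}$ with probability at least $1/2$. By Step 2 and (B.3), such checks carry a fraction
$$\Omega(\kappa hFe^{t-K}/\bar l)=\Omega(m_1e^{-K})$$
of all edges. Let $v=m_1e^{-2K}$. Let $b^\circ$ have $U^2=1-2e^{-K}$ with probability $v$, and $U=0$ otherwise. Then $b^*$ dominates $b^\circ$ stochastically, so $b^\circ\preceq b^*$. Lemma 2 gives
$$\sum_dL_d\,[u_d(b^\circ)-u_d]\le\sum_j\gamma_j\,[D(m_j)-D(m_j(b^\circ))],\tag{B.13}$$
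and every term on either side is nonnegative.

Consider the right side of (B.13). For $m\le m_1$ we have $G(m)\ge\delta$ and
$$mD'(m)=\bar l\,mG(m)\le\kappa h\,\Gamma(G(m)).$$
In the early case $B$ is nondecreasing up to $t+K$, so $\Gamma(\xi)\le F(1+O(\eta K))$ for all $\xi\ge\delta$. Hence
$$D(m_j)-D(m_j(b^\circ))\le\kappa hF(1+O(\eta K))\ln\frac{m_j}{m_j(b^\circ)} .$$
For $j\le S^5$ we have $\ln m_j(b^\circ)=\ln v-O(S^{-5})$, and the logarithm above is $O(K)$. The terms with $j>S^5$ contribute $O(S^{-5})=o(\kappa F)$, because $D\le2$. Since $|\ln(m_j/v)|=O(S)$ for all $j$, the right side of (B.13) is at most
$$\kappa hF\Big[\sum_j\gamma_j\ln m_j-\ln v+o(1)\Big].\tag{B.14}$$

On the left side of (B.13), keep only the terms with $d_-\le d<d_+$. For these, $L_d=\kappa F(1+O(\eta K))/d$ by (B.12). By Lemma 1(a) and (B.12),
$$u_d(b^\circ)\ge(h(P)-1+(1-v)^d)_+\ge\varphi_h(dv)-O(\eta K).$$
We have $\sum'1/d=O(K)$, $vd_-\to0$, and $vd_+\to\infty$. So (B.11) gives
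$${\sum}'\frac{u_d(b^\circ)}d\ge h\,[\sigma_-(h)-\ln(vd_-)]-o(1).$$
With (B.8), the left side of (B.13) is at least
$$\kappa hF\,[\sigma_-(h)-\ln v-\bar s-o(1)].$$
Comparison with (B.14) gives $\sigma^*\ge\sigma_-(h)-o(1)$, contradicting (B.10). This proves (B.2).

### C. Decoding Finishes

Take $h=h_i$, and restore the idle edges to their cells in $\mathcal E_i$. This only improves density evolution, so (B.2) also holds at the least fixed point of $\mathcal E_i$. Let $\delta$ and $m_1$ now refer to that fixed point. By (B.1),
$$m_1\ge(\tfrac12+o(1))\,h\,(1-\delta)^{r_{\max}}\ge h_0/10 .$$
Every check has degree at most $Nr_{\max}$, so $1-m_1\le Nr_{\max}\delta$. Every variable has degree at least $e^M$, so Lemma 1(b) gives
$$\delta\le(1-m_1)^{(e^M-1)/2}\le Nr_{\max}(1-h_0/10)^{(e^M-3)/2}\,\delta .$$
The coefficient of $\delta$ is less than one, because $\ln(Nr_{\max})=O(S)=o(e^M)$. Thus $\delta=0$, and the fixed point is perfect. ∎

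## Appendix C

### Proofs of Theorems 1 and 2

*Choice of the lists.* Let $e_i(P,Q,t)$ be the bit error probability of $t$ iterations of BP with model $Q$ on the computation tree of $\mathcal E_i$, when the blocks are independent with law $P$. We use only rational models $Q$ of full support. By induction, every message then gives positive weight to the true value of its bit, so BP is always well defined. For fixed $(Q,t)$, the function $e_i$ is a polynomial in $P$.

Let $h(P)\le h_i$. By Proposition 2, there is a $t$ for which the optimal decision on the tree has error probability less than $\epsilon_2/4$. As $Q\to P$, the posteriors under $Q$ converge to those under $P$ at every observation of positive $P$-probability. Hence $e_i(P,Q,t)<\epsilon_2/2$ for some $Q$. This inequality persists in a neighborhood of $P$.

For fixed $k$ and $\mathcal Y$, the set $\{P:h(P)\le h_i\}$ is compact. A finite subcover supplies the list $\mathcal Q_i$.

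*Proof of Theorem 1.* Fix $(x^n,y^n)$ and $h$. Let $i$ be the least index with $h_i\ge h$. Choose $(Q,t)\in\mathcal Q_i$ with $e_i(\hat P,Q,t)<\epsilon_2/2$.

The decision at a bit depends only on a neighborhood of bounded size and on the block values in it. Expose this neighborhood for a uniformly chosen bit. This samples a bounded number of sockets and blocks without replacement. Its law is therefore within $O(1/n)$ in total variation of the computation tree with independent $\hat P$-distributed blocks, uniformly in $(x^n,y^n)$. So the expected number of wrong decisions is at most $\epsilon_2n/2+O(1)$.

A transposition in the block permutation or in the matching changes $O(1)$ decisions. Apply Azuma's inequality to the exposure martingale of the two permutations, as in the usual concentration theorem [12]. It shows that at most $\epsilon_2n$ decisions are wrong, except with probability $2^{-\Omega(n)}$. When this holds, $x^n$ is a candidate at stage $i$.

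The candidates of all stages can be defined regardless of when the scheme stops. There are $O(1)$ of them, and they are independent of the sample positions. A wrong candidate with the correct syndrome under $\mathbf H'$ differs from $x^n$ in more than $\epsilon_2n$ positions. It passes the sample test with probability at most $(1-\epsilon_2)^{\epsilon_1n}$.

Thus, except with probability $2^{-\Omega(n)}$, the scheme stops by stage $i$ with the correct output. By Proposition 2, its total rate is then at most
$$h_i+\frac{\Lambda(h_i)+5\theta}{\ln l}+2S^{-2}+O(1/n).$$
Since $h_i\le h+S^{-2}$ and $\Lambda$ is uniformly continuous on $[h_0,1]$, this gives (4.2) for large $l$ and $n$.

The degrees, lists and iteration counts are bounded independently of $n$, so the messages take values in a fixed finite set. The running time is therefore $O(n)$. ∎

*Proof of Theorem 2.* We use the standard formula
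$$\mathrm H(X|Y)=\lim_{j\to\infty}\mathrm H(X_0|X_{-j}^{-1},Y_{-j}^j).$$
Given $\epsilon'>0$, choose $j$ and a positive conditional distribution $p(x_0|x_{-j}^{-1},y_{-j}^j)$ whose expected logarithmic loss is at most $\mathrm H(X|Y)+\epsilon'$.

On a $k$-block, use probability $1/2$ for each of the first $j$ and last $j$ bits, and use $p$ for the other bits. This defines a conditional distribution of $x^k$ given $y^k$. Its empirical loss per symbol is at least $\hat{\mathrm H}_k$. By the ergodic theorem, with probability one,
$$\limsup_{n\to\infty}\hat{\mathrm H}_k(X^n|Y^n)\le\mathrm H(X|Y)+\epsilon'+2j/k .$$
The failure probabilities in Theorem 1 are summable in $n$. The Borel-Cantelli lemma and the continuity of $\Lambda$ complete the proof. ∎

## Appendix D

### Proof of Theorem 3

The upper bound follows from Proposition 2 with $h_0=h$ and $i=0$, on letting $\theta\to0$.

For the lower bound, take an ensemble as in the definition of $\Delta(h,l)$, and put $\Delta=R-h$. We may assume that $\rho$ is not constant, since otherwise $R=\bar l\ge2$. Let $b_v$ be the erasure channel with $\Pr\{U=1\}=v$, and put $\pi_d=1-(1-v)^d$. We apply the hypothesis to three kinds of sources.

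*Linear codes.* Let $X^k$ be uniform on the row space of a binary $\lfloor hk\rfloor\times k$ matrix, with constant side information. Then $a(b_v)$ is an erasure law; call its erasure probability $e(v)$. Density evolution becomes the nondecreasing map $v\mapsto\rho(1-e(v))$.

The iterates of this map from 0 tend to 1, so $\rho(1-e(v))\ge v$ for every $v$. Hence $G(v)\ge e(v)$. Integrating and using Lemma 1(d), we obtain
$$D(v)\ge\sum_dL_d\,[h(P)-u_d(b_v)].$$
The bracket equals $1/k$ times the expected rank of the submatrix obtained by keeping each column with probability $\pi_d$. Average over a uniformly random matrix and let $k\to\infty$. The bracket tends to $\min\{h,\pi_d\}$, so
$$R-D(v)\le\Delta+\sum_dL_d(h-\pi_d)_+\le\Delta+\sum_dL_d\,\varphi_h(dv).\tag{D.1}$$

*The erasure source.* Let $k=1$. Let $X$ be uniform with probability $h$ and zero otherwise, with $Y$ indicating which case occurs. Lemma 2 gives
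$$R-D(v)\ge h\sum_dL_d(1-\pi_d).$$
With (D.1), this yields
$$\sum_dL_d\,[\min\{h,\pi_d\}-h\pi_d]\le\Delta .$$
All terms are nonnegative. Choosing $v$ so that $\pi_d=h$ shows that
$$L_d\le\frac\Delta{h(1-h)}\qquad\text{for every }d.\tag{D.2}$$

*The binary symmetric source.* Let $k=1$, let $X$ be uniform, and let $Y$ be its output through the BSC of entropy $h$. Fix $\nu$ with $\sigma(h,\nu)>-\infty$, and put
$$F_1(t)=\sum_dL_d\,g_{h,\nu}(dt),\qquad F_2(t)=\sum_dL_d\sum_j\gamma_j\,\varphi_h(m_j(\nu)\,dt),$$
where $dt$ in these two arguments is the product of $d$ and $t$.

Apply Lemma 2 to the channel that gives a $\mathrm{Poisson}(t)$ number of outputs of $\nu$. For this channel $\sum_dL_du_d=F_1(t)$, and its $j$th moment is at least $te^{-t}m_j(\nu)$. Using (D.1), we get
$$F_1(t)\le\Delta+F_2(te^{-t}).\tag{D.3}$$
The measure $dt/t$ is invariant under scaling. Hence, whatever the degree distribution is,
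$$\int_0^\infty[F_1(t)-F_2(t)]\frac{dt}t=h\,[\sigma(h,\nu)-\sigma_-(h)].\tag{D.4}$$

Fix $\epsilon\in(0,1)$ and split this integral into three parts.

- For $t\le\epsilon/l$, we have $F_1-F_2\le h-F_2\le\bar l\,t$. This part contributes at most $\epsilon$.
- For $\epsilon/l\le t\le\epsilon$, (D.3) gives $F_1(t)-F_2(t)\le\Delta+F_2(e^{-\epsilon}t)-F_2(t)$. The function $F_2$ decreases from $h$ to $0$, so the last difference is nonnegative and has integral $h\epsilon$ over $(0,\infty)$ against $dt/t$. This part contributes at most $\Delta\ln l+\epsilon$.
- For $t\ge\epsilon$, we have $F_1-F_2\le F_1$. By (2.2) and (D.2), this part contributes at most $C\Delta$, where $C$ depends only on $h$, $\nu$ and $\epsilon$.

Therefore
$$\Delta\,(\ln l+C)\ge h\,[\sigma(h,\nu)-\sigma_-(h)]-2\epsilon .$$
Take the infimum over ensembles, let $l\to\infty$, let $\epsilon\to0$, and take the supremum over $\nu$. This gives $\liminf_{l\to\infty}\Delta(h,l)\ln l\ge\Lambda(h)$. ∎
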